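# A Short Proof of Uplink-Downlink Duality for Multi-Antenna Broadcast Channels with Per-Antenna Power Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper gives a short proof of the duality theorem of Lan and Yu for the real Gaussian multi-antenna broadcast channel with private messages and a positive average power limit on each antenna. The capacity region is the intersection, over a linearly constrained set of diagonal noise covariances, of the capacity regions of a dual multiple-access channel. The number of users and the channel matrices are arbitrary. Neither the optimality of dirty-paper coding nor any earlier duality is assumed. Both inclusions come from the optimality condition of one concave maximization: achievability is a matrix identity, and the converse is a telescoping sum of entropy power inequalities. At the sum capacity point, the dual problem is also shown to be the Lagrangian dual of the least-favorable-noise problem, with no rank assumptions.**

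## I. Introduction

Consider a transmitter with $n$ antennas that sends independent private messages to $K$ receivers over the channel

$$Y_k=H_kX+Z_k,\qquad k=1,\dots,K, \tag{1}$$

where $H_k$ is any real $m_k\times n$ matrix and $Z_k\sim\mathcal N(0,I)$ is independent across time. Each antenna has its own power limit, averaged over messages and time:

$$\mathbf E\,X(i)^2\le P_i,\qquad P_i>0,\quad i=1,\dots,n. \tag{2}$$

Write $P=\mathrm{diag}(P_1,\dots,P_n)$, and let $\mathcal C(P)$ be the capacity region in nats. Lan and Yu [1, Theorem 1] stated that $\mathcal C(P)$ is the capacity region of a dual multiple-access channel with uncertain noise. They gave the argument for the sum capacity, and treated the whole region in [2].

The known route to the full theorem has three parts. The first is the optimality of dirty-paper coding [3]–[5]. Weingarten, Steinberg and Shamai [6] proved it by enhancing an aligned channel and then passing to general channels by a limit. Other converses for two receivers appear in [7], [8]. The second part identifies the dirty-paper region with a multiple-access region [9], [10]. The third handles several power constraints by multipliers [2], [11]. Shen and Yu [12] recently simplified the second part through a correspondence between the KKT points of the two channels, taking the first part as known.

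The closest earlier converse is that of Mohseni and Cioffi [13] for a sum power constraint, presented for two receivers in [14, Ch. 9]. It builds a degraded channel from the optimum of the dual problem. It then uses the duality of [9] and an argument in the style of Bergmans [15] to place a dirty-paper point on the boundary of that channel's region. The degraded channel used below is their idea. The transmit covariances used below are the inverse differences of [12], which have precursors in [16], [17]. Working with weighted differences of entropies follows [7].

The contribution of this paper is a single argument that replaces all three parts. Each degraded output is divided by the square root of its user's weight. The linear form of the entropy power inequality then telescopes, and the sum is exactly the dual objective. The converse therefore never refers to a dirty-paper point. There is no reduction to aligned channels, no proportionality condition on covariances, no KKT analysis of a nonconvex problem, and no map from downlink to uplink covariances. Singular covariances and equal weights need no separate treatment.

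Apart from elementary information inequalities, standard convex analysis and the multiple-access capacity formula, the proof uses two classical facts.

*Dirty-paper achievability* [3]–[5], [14, Ch. 9]. For any $S_1,\dots,S_K\succeq0$, the rates

$$R_k=\frac12\log\frac{|I+H_k(\sum_{j\ge k}S_j)H_k^T|}{|I+H_k(\sum_{j>k}S_j)H_k^T|} \tag{3}$$

are achievable with antenna powers given by the diagonal of $\sum_kS_k$.

*The entropy power inequality, in Lieb's form* [18], [19]. If $U$ and $G$ are independent random vectors in $\mathbb R^d$ with densities, finite second moments and finite entropies, then for $0\le\theta\le1$,

$$h(\sqrt\theta\,U+\sqrt{1-\theta}\,G)\ge\theta h(U)+(1-\theta)h(G). \tag{4}$$

Section II proves the duality of the regions. Section III proves the Lagrangian statement for the sum capacity. Together they give Theorem 1 of [1].

## II. Duality of the Capacity Regions

The dual multiple-access channel has channel matrices $H_k^T$. Its input and noise covariances range over

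$$\begin{aligned}\mathcal X&=\{\Sigma_x=\mathrm{diag}(\Sigma_1,\dots,\Sigma_K)\succeq0:\ \mathrm{tr}(\Sigma_x)\le1\},\\ \mathcal Z&=\{\Sigma_z\succ0\text{ diagonal}:\ \mathrm{tr}(\Sigma_zP)\le1\},\end{aligned}$$

where $\Sigma_k$ is $m_k\times m_k$. Admitting singular $\Sigma_z$ changes nothing, as Section IV shows. For a given noise, the capacity region $\mathcal M(\Sigma_z)$ consists of those $R\ge0$ for which some $\Sigma_x\in\mathcal X$ satisfies

$$\sum_{k\in T}R_k\le\frac12\log\frac{|\Sigma_z+\sum_{k\in T}H_k^T\Sigma_kH_k|}{|\Sigma_z|}\quad\text{for all }T\subseteq\{1,\dots,K\}.$$

Given positive weights, label the users so that $\mu_1\ge\dots\ge\mu_K>0$. Put $\mu_{K+1}=0$ and $\delta_k=\mu_k-\mu_{k+1}\ge0$. For a block diagonal $\Phi=\mathrm{diag}(\Phi_1,\dots,\Phi_K)\succeq0$ and $Q\succ0$, define

$$A_0=Q,\qquad A_k=A_{k-1}+H_k^T\Phi_kH_k,$$

$$f(\Phi,Q)=\sum_k\mu_k\log\frac{|A_k|}{|A_{k-1}|}=\sum_k\delta_k\log\frac{|A_k|}{|Q|}. \tag{5}$$

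By the usual polymatroid formula [20], the maximum of $\sum_k\mu_kR_k$ over $\mathcal M(\Sigma_z)$ is $\max_{\mathcal X}\frac12f(\Sigma_x,\Sigma_z)$.

The function $f$ is concave in $\Phi$ and is unchanged when both arguments are multiplied by the same positive number. It is convex and nonincreasing in $Q$, because matrix inversion has these properties and, for $B\succeq0$,

$$\log\frac{|Q+B|}{|Q|}=\int_0^1\mathrm{tr}\big(B(Q+tB)^{-1}\big)\,dt.$$

*Theorem 1:* For the channel (1) under the constraints (2),

$$\mathcal C(P)=\bigcap_{\Sigma_z\in\mathcal Z}\mathcal M(\Sigma_z). \tag{6}$$

Moreover, for all weights $\mu_1\ge\dots\ge\mu_K>0$,

$$\max_{R\in\mathcal C(P)}\sum_k\mu_kR_k=\inf_{\Sigma_z\in\mathcal Z}\max_{\Sigma_x\in\mathcal X}\frac12f(\Sigma_x,\Sigma_z)=\max_{\Sigma_x\in\mathcal X}\inf_{\Sigma_z\in\mathcal Z}\frac12f(\Sigma_x,\Sigma_z). \tag{7}$$

*Proof:* For a diagonal matrix $\Pi\succeq0$ of antenna powers, let $c(\Pi)=\max_{R\in\mathcal C(\Pi)}2\sum_k\mu_kR_k$. Fix a diagonal $Q\succ0$, regarded as a price on power. The first three steps prove that

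$$\max_{\Pi}\,[c(\Pi)-\mathrm{tr}(Q\Pi)]=\max_{\Phi\succeq0}\,[f(\Phi,Q)-\mathrm{tr}(\Phi)]. \tag{8}$$

The fourth step optimizes the price.

*Step 1: The optimality condition.* The right side of (8) has a maximizer $\Phi$, since $f$ grows only logarithmically. Fix it, and set

$$M_k=\sum_{j\ge k}\delta_jA_j^{-1}\succ0,\qquad E_k=I-H_kM_kH_k^T.$$

The gradient of the objective with respect to $\Phi_k$ is $-E_k$. Optimality over the semidefinite cone gives

$$E_k\succeq0,\qquad \Phi_kE_k=0. \tag{9}$$

Hence $\mathrm{tr}(\Phi_k)=\mathrm{tr}(\Phi_kH_kM_kH_k^T)=\mathrm{tr}((A_k-A_{k-1})M_k)$. Summing over $k$ and using $\sum_j\delta_j=\mu_1$,

$$\mathrm{tr}(\Phi)=\sum_j\delta_j\,\mathrm{tr}\big((A_j-Q)A_j^{-1}\big)=n\mu_1-\mathrm{tr}(QM_1). \tag{10}$$

*Step 2: Achievability.* Take $S_k=\mu_k(A_{k-1}^{-1}-A_k^{-1})\succeq0$. Summation by parts gives

$$\sum_{j\ge k}S_j=\mu_kA_{k-1}^{-1}-M_k,\qquad\sum_{j>k}S_j=\mu_kA_k^{-1}-M_k.$$

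The matrices in the numerator and denominator of (3) are therefore the right side and the second factor of the identity

$$(I+H_kA_{k-1}^{-1}H_k^T\Phi_k)\,(E_k+\mu_kH_kA_k^{-1}H_k^T)=E_k+\mu_kH_kA_{k-1}^{-1}H_k^T.$$

This identity follows from $\Phi_kE_k=0$ and $H_k^T\Phi_kH_k=A_k-A_{k-1}$. Taking determinants,

$$2R_k=\log|I+H_kA_{k-1}^{-1}H_k^T\Phi_k|=\log\frac{|A_k|}{|A_{k-1}|},$$

so $2\sum_k\mu_kR_k=f(\Phi,Q)$. Let $\Pi$ be the diagonal part of $\sum_kS_k=\mu_1Q^{-1}-M_1$. By (10), $\mathrm{tr}(Q\Pi)=\mathrm{tr}(\Phi)$. Thus $c(\Pi)-\mathrm{tr}(Q\Pi)$ is at least the right side of (8).

*Step 3: Converse.* Now let $\Pi$ be arbitrary. Take codes of length $N\to\infty$ with rates $R_k$, antenna powers at most $\Pi$, and vanishing error probability. Let $W_1,\dots,W_K$ be the independent uniform messages, and write $W^k=(W_1,\dots,W_k)$. In this step $X$ denotes the whole codeword, and matrices act on each time slot.

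Let $G_1,\dots,G_K$ be independent of each other and of the messages, with $G_k$ consisting of $N$ independent $\mathcal N(0,A_k^{-1})$ vectors. Define

$$U_k=\frac1{\sqrt{\mu_k}}\Big(X+\sum_{j\ge k}\sqrt{\delta_j}\,G_j\Big).$$

Each $U_k$ is a finite mixture of nondegenerate Gaussians, also after conditioning on messages, so all entropies below are finite.

The noise in $\sqrt{\mu_k}H_kU_k$ has covariance $H_kM_kH_k^T=I-E_k$. By (9), we may add independent $\mathcal N(0,E_k)$ noise, and this reproduces the channel to receiver $k$. Fano's inequality, data processing and the independence of the messages give

$$NR_k-o(N)\le I(W_k;U_k)\le h(U_k|W^{k-1})-h(U_k|W^k). \tag{11}$$

For $k<K$ we have $U_k=\sqrt\theta\,U_{k+1}+\sqrt{1-\theta}\,G_k$ with $\theta=\mu_{k+1}/\mu_k$. Apply (4) for each value of $W^k$ and average:

$$\mu_kh(U_k|W^k)\ge\mu_{k+1}h(U_{k+1}|W^k)+\delta_kh(G_k). \tag{12}$$

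For $k=K$, (12) holds with the first term on the right omitted, because $W^K$ determines $X$. Multiply (11) by $\mu_k$, insert (12), and sum. The conditional entropies cancel:

$$N\sum_k\mu_kR_k-o(N)\le\mu_1h(U_1)-\sum_k\delta_kh(G_k). \tag{13}$$

Entropy is at most cross-entropy, which we take against independent $\mathcal N(0,Q^{-1})$ vectors. The noise in $\sqrt{\mu_1}U_1$ has covariance $M_1$, so

$$\begin{aligned}\frac{2\mu_1}Nh(U_1)&\le\mu_1\log|2\pi Q^{-1}|+\mathrm{tr}(Q\Pi)+\mathrm{tr}(QM_1)\\&=\mu_1\log|2\pi eQ^{-1}|+\mathrm{tr}(Q\Pi)-\mathrm{tr}(\Phi),\end{aligned}$$

where the equality is (10). Also $\frac2Nh(G_k)=\log|2\pi eA_k^{-1}|$. Substituting in (13) and letting $N\to\infty$,

$$2\sum_k\mu_kR_k\le\sum_k\delta_k\log\frac{|A_k|}{|Q|}-\mathrm{tr}(\Phi)+\mathrm{tr}(Q\Pi).$$

By (5), this completes the proof of (8).

*Step 4: Optimizing the price.* The function $c$ is finite and nondecreasing, and it is concave by time sharing. It therefore has a diagonal supergradient $Q_0\succeq0$ at the interior point $P$. For $Q=Q_0+\epsilon I$ and every $\Pi$,

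$$c(\Pi)+\mathrm{tr}(Q(P-\Pi))\le c(P)+\epsilon\,\mathrm{tr}(P).$$

For every $Q$, the choice $\Pi=P$ makes the left side equal to $c(P)$. So (8) gives

$$c(P)=\inf_{Q\succ0\text{ diagonal}}\ \max_{\Phi\succeq0}\,[f(\Phi,Q)+\mathrm{tr}(QP)-\mathrm{tr}(\Phi)]. \tag{14}$$

As in [1], substitute $Q=\lambda\Sigma_z$ and $\Phi=\lambda\Sigma_x$ with $\lambda=\mathrm{tr}(QP)$. For each $\Sigma_z$ with $\mathrm{tr}(\Sigma_zP)=1$, what remains is

$$\inf_{\lambda>0}\max_{\Sigma_x\succeq0}\,[f(\Sigma_x,\Sigma_z)+\lambda(1-\mathrm{tr}(\Sigma_x))]=\max_{\Sigma_x\in\mathcal X}f(\Sigma_x,\Sigma_z),$$

by strong duality under Slater's condition [21]. Since $f$ is nonincreasing in $\Sigma_z$, the constraint may be relaxed to $\mathrm{tr}(\Sigma_zP)\le1$. This is the first equality in (7). The second is the minimax theorem [22]: $f$ is continuous and concave-convex, both sets are convex, and $\mathcal X$ is compact.

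Finally, $\mathcal C(P)$ and each $\mathcal M(\Sigma_z)$ are compact, convex, and closed under lowering rates. A point $R\ge0$ lies in such a set exactly when it obeys the set's weighted-sum bound for all positive weights. By (7), applied with each labeling of the users, $R$ obeys these bounds for $\mathcal C(P)$ exactly when it obeys them for every $\mathcal M(\Sigma_z)$. This proves (6). □

Formulas (6) and (7) give the precise meaning of "uncertain noise", in the weighted-sum sense of [2], [11]. It cannot mean a compound channel in which one input covariance must support the same rate tuple for every noise. For example, let $H_1=(1,0)$, $H_2=(0,1)$ and $P=I$. The broadcast channel achieves $R_1=R_2=\frac12\log2$. The compound channel would require $R_k\le\frac12\log(1+\Sigma_k)$ with $\Sigma_1+\Sigma_2\le1$, which excludes this point.

## III. Sum Capacity via Lagrangian Duality

Now let all weights equal one, and put $H=[H_1^T,\dots,H_K^T]^T$. Then

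$$f(\Phi,Q)=\log\frac{|H^T\Phi H+Q|}{|Q|}.$$

The least-favorable-noise problem of [5], [1] is

$$\inf_{S_z\succ0}\max_{S_x\succeq0}\ \frac12J(S_x,S_z),\qquad J(S_x,S_z)=\log\frac{|HS_xH^T+S_z|}{|S_z|}, \tag{15}$$

subject to $S_x^{(i,i)}\le P_i$ for every antenna and $S_z^{(k,k)}=I_{m_k}$ for every receiver. Omitting the factor $\frac12$, its Lagrangian is

$$L=J(S_x,S_z)-\mathrm{tr}(Q(S_x-P))+\mathrm{tr}(\Phi(S_z-I)),$$

with $Q$ diagonal and $\Phi$ block diagonal.

*Theorem 2:* For every $H$ and all such multipliers $Q\succ0$ and $\Phi\succeq0$,

$$\inf_{S_z\succ0}\sup_{S_x\succeq0}L=\sup_{S_x\succeq0}\inf_{S_z\succ0}L=f(\Phi,Q)+\mathrm{tr}(QP)-\mathrm{tr}(\Phi). \tag{16}$$

The Lagrangian dual of (15) is thus (14), which after the normalization in Step 4 becomes

$$\max_{\Sigma_x\in\mathcal X}\inf_{\Sigma_z\in\mathcal Z}\frac12\log\frac{|H^T\Sigma_xH+\Sigma_z|}{|\Sigma_z|}. \tag{17}$$

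There is no duality gap, and both (15) and (17) equal the sum capacity.

The two test matrices in the proof come from the saddle point in [16]. Singular cases were treated by other means in [16], [17], [23]. Here they are covered by two direct bounds.

*Proof:* Put $A=Q+H^T\Phi H$ and $L_0=J-\mathrm{tr}(QS_x)+\mathrm{tr}(\Phi S_z)$. For (16), we must show that both saddle values of $L_0$ equal $\log(|A|/|Q|)$. Since $\sup\inf\le\inf\sup$, two bounds suffice. We use $\log|B|\le\mathrm{tr}(B-I)$ for $B\succ0$, and the fact that $J=2I(X;Y)$ when $Y=HX+Z$ with independent $X\sim\mathcal N(0,S_x)$ and $Z\sim\mathcal N(0,S_z)$.

For the upper bound, take $S_z=HA^{-1}H^T+\epsilon I$. Then $Y$ is a degraded version of $X+\mathcal N(0,A^{-1})$, so for every $S_x$,

$$J\le\log|S_x+A^{-1}|+\log|A|\le\log\frac{|A|}{|Q|}+\mathrm{tr}(QS_x)+\mathrm{tr}(QA^{-1})-n.$$

Also $\mathrm{tr}(\Phi S_z)=n-\mathrm{tr}(QA^{-1})+\epsilon\,\mathrm{tr}(\Phi)$. Hence $L_0\le\log(|A|/|Q|)+\epsilon\,\mathrm{tr}(\Phi)$, with $\epsilon>0$ arbitrary.

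For the lower bound, put $\Gamma=I+\Phi^{1/2}HQ^{-1}H^T\Phi^{1/2}$, so that $|\Gamma|=|A|/|Q|$. Take $X=Q^{-1}H^T\Phi^{1/2}V$ with $V\sim\mathcal N(0,\Gamma^{-1})$. Its covariance satisfies $\mathrm{tr}(QS_x)=\mathrm{tr}(I-\Gamma^{-1})$, and

$$\Gamma V-\Phi^{1/2}Y=V-\Phi^{1/2}Z.$$

Therefore $I(X;Y)=I(V;Y)\ge h(\Gamma V)-h(V-\Phi^{1/2}Z)$. For every $S_z$, this reads

$$J\ge\log|\Gamma|-\log|\Gamma^{-1}+\Phi^{1/2}S_z\Phi^{1/2}|\ge\log|\Gamma|+\mathrm{tr}(QS_x)-\mathrm{tr}(\Phi S_z).$$

Hence $L_0\ge\log(|A|/|Q|)$, and (16) follows.

It remains to rule out a gap. For fixed $S_z$, Slater's condition shows that the constrained maximum of $J$ is $\inf_Q\psi_Q(S_z)$, where

$$\psi_Q(S_z)=\sup_{S_x\succeq0}[J-\mathrm{tr}(Q(S_x-P))].$$

We may restrict to $Q\succ0$, since adding $\epsilon I$ to $Q$ raises $\psi_Q$ by at most $\epsilon\,\mathrm{tr}(P)$. Now exchange the infima over $Q$ and $S_z$.

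On the open cone $S_z\succ0$, the function $\psi_Q$ is finite, nonnegative, convex and nonincreasing. The constraints on $S_z$ are affine and hold at $S_z=I$. By strong duality, the constrained infimum of $\psi_Q$ equals $\sup_\Phi\inf_{S_z}\sup_{S_x}L$, with $\Phi$ symmetric and block diagonal. If $v^T\Phi v<0$ for some $v$, then $S_z=I+tvv^T$ with $t\to\infty$ makes the inner infimum $-\infty$. So only $\Phi\succeq0$ matters.

By (16), twice the value of (15) is the right side of (14). Step 4 identifies this with twice the value of (17), and with twice the sum capacity. □

## IV. Extensions

The statement in [1] admits singular noise covariances and has minima in place of infima. For singular $\Sigma_z$, the objective is the increasing limit of $f(\Sigma_x,\Sigma_z+\epsilon I)$ as $\epsilon\downarrow0$, which may be infinite. If $\mathrm{tr}(\Sigma_zP)\le1$ and $t=1+\epsilon\,\mathrm{tr}(P)$, then $(\Sigma_z+\epsilon I)/t\in\mathcal Z$. Concavity and $f(0,\cdot)=0$ give

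$$f\big(\Sigma_x,(\Sigma_z+\epsilon I)/t\big)=f(t\Sigma_x,\Sigma_z+\epsilon I)\le t\,f(\Sigma_x,\Sigma_z).$$

Letting $\epsilon\downarrow0$ shows that singular noises lower none of the infima in (7) and (17). The same inequality holds for each subset bound defining $\mathcal M$, so they do not shrink the intersection of closed regions in (6) either.

The extended objective is a supremum of continuous functions, hence lower semicontinuous. The enlarged noise set is compact, so the infima become minima. The same reasoning applies to $S_z$ in (15), with $t=1+\epsilon$.

Steps 1–3 use the diagonal form of $Q$ only to express the cost $\mathbf E\,X^TQX$ through antenna powers. Theorem 1 therefore holds, with the same proof, for finitely many constraints $\mathbf E\,X^TB_\ell X\le P_\ell$, provided $B_\ell\succeq0$, $\sum_\ell B_\ell\succ0$ and $P_\ell>0$. The dual noise then ranges over $\sum_\ell q_\ell B_\ell$ with $q_\ell>0$ and $\sum_\ell q_\ell P_\ell\le1$. This recovers the duality for linear constraints in [11].

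## V. Conclusion

Per-antenna duality for the whole capacity region follows from the two halves of the optimality condition (9). The inequality $E_k\succeq0$ lets a degraded channel simulate every receiver, and the entropy power inequalities for that channel add up to the dual objective. The equality $\Phi_kE_k=0$ makes the dirty-paper rates equal to the uplink rates. The optimality of dirty-paper coding, with time sharing, is a by-product of the proof rather than an input to it.
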